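# Constrained Online Learning with Many Noisy Constraints: The Price Is the Width of the Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the cost of enforcing an arbitrary family of adversarial convex constraints from noisy readings of their values. Exact readings let the learner replace the family by its maximum. Noise makes that maximum biased. We show that the resulting cost is set by the noise alone, however numerous or complex the constraints are. For every Gaussian noise process with unit maximal variance and width $w$, the optimal budget violation under $O(\sqrt T)$ regret is
$$\Theta\big(\min\{T,\ \sqrt T\,(w+\sqrt{\log T})\}\big),$$
with absolute constants. The upper bound allows unknown, history-dependent noise laws dominated by the process. It uses two maximizations, one constraint gradient and one projection per round. The lower bound holds for fixed affine constraints in one dimension. It follows from a statistical theorem: for every covariance, no estimator of the largest Gaussian mean beats the largest observation by more than a constant factor in worst-case risk. When $\sqrt{\log T}\ll w\ll\sqrt T$ and the noise has rank $o(T)$, the optimal violation is $(2+o(1))w\sqrt T$. For general classes of bounded noise, a martingale width takes the place of $w\sqrt T$.

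## 1 Introduction

In constrained online convex optimization, a learner chooses actions $x_t$, pays losses $\ell_t(x_t)$, and tries to respect constraints $\gamma_{t,i}(x_t)\le0$. The index $i$ may range over the links of a network, the scenarios of a robust program, or the directions of a matrix inequality. Much of the theory treats one constraint, because with exact values the family can be replaced by $\sup_i\gamma_{t,i}$ (Sinha and Vaze, 2024).

Anonymous (2026) studied one adversarial constraint whose value is read with noise. That paper rules out polynomially sublinear bounds on both regret and the sum of positive violations. It turns to *budget violation*, the largest net overspend in a window of rounds, for which its LEDGER algorithm attains the optimal order $\sqrt{T\log T}$.

Under noise, the reduction to one constraint fails. Suppose every true value is zero and the reading errors form a Gaussian process $X$. The largest reading then reports an expected violation of
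$$w=\mathbb E\big[\sup\nolimits_iX_i\big]_+$$
on every round. The learner could avoid this bias by selecting a constraint before it sees the readings. It would then have to predict an adversary over the whole family, which becomes costly for large families even without noise. We ask what a family of noisy constraints really costs.

| Feedback and constraints | Regret | Violation |
|---|---|---|
| Exact; any number (Sinha and Vaze, 2024) | $O(\sqrt T)$ | hard: $O(\sqrt T\log T)$ |
| Noisy; one (Anonymous, 2026) | $O(\sqrt T)$ | budget: $\Theta(\sqrt{T\log T})$ |
| Any Gaussian process; any number (Corollary 4.4) | $O(\sqrt T)$ | budget: $\Theta(\sqrt T(w+\sqrt{\log T}))$ |
| The same; large width, rank $o(T)$ | $O(\sqrt T)$ | budget: $(2+o(1))w\sqrt T$ |
| Any symmetric bounded noise class containing zero noise | $O(\sqrt T)$ | budget: $\Theta(\mathfrak W_T)\pm O(\sqrt{T\log T})$ |

*Table 1: Guarantees under common feasibility, at a fixed noise level and capped at $T$. The martingale width $\mathfrak W_T$ is defined in (4).*

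**Contributions.**

1. **An upper bound that depends only on the noise.** AUDITOR has regret $3\sqrt T$ and budget violation $O(w\sqrt T+\sqrt{T\log(eT)})$ (Theorem 4.1). It needs no Slater condition and no regularity of the constraints in $i$.
2. **A matching lower bound for every covariance.** Testing whether all means of a Gaussian process are nonpositive requires separation of order $w$ (Theorem 3.1). The upper bound is therefore optimal for each process separately (Theorem 3.2).
3. **The leading constant.** An adaptive adversary can hide an overspend of almost $2w\sqrt T$ in readings that look like pure noise (Theorem 3.3). AUDITOR attains this constant.
4. **General noise.** A uniform martingale law of large numbers for the noise governs the rate beyond the Gaussian case (Proposition 3.4 and Theorem 4.2).

**Technical approach.** The algorithm selects a constraint after seeing the readings and adding simulated future noise. It passes to LEDGER the increment of a potential in place of the biased reading. The main lower bound thins an optimal chaining tree at random. Hypercontractivity shows that a subtree of much smaller width can still hide a signal of the original order.

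**Related work.** Yu et al. (2017) treat finitely many stochastic constraints under Slater's condition. Yu et al. (2026) remove that condition for one constraint, and LEDGER builds on their regularizer. For offline stochastic programs, Oliveira and Thompson (2023) obtain feasibility guarantees by chaining.

Our selection rule combines the be-the-leader argument (Kalai and Vempala, 2005), random playout and relaxations (Rakhlin et al., 2012), and Gaussian smoothing (Abernethy et al., 2014). The width $\mathfrak W_T$ is a relative of sequential Rademacher complexity (Rakhlin et al., 2015). Rakhlin and Sridharan (2013) bound regret by the deviations from a hint. Here the hint is noisy and the true vector is never revealed.

Chernozhukov et al. (2019) test many inequalities with the largest observation, and Kania et al. (2025) study other composite nulls. Hard functionals built from packings go back to Ibragimov et al. (1987). Koltchinskii and Zhilova (2021) give lower bounds for functional estimation in particular norms. We know of no earlier lower bound matching the width for every covariance. Our random tree is a superposition code of the kind used for soft covering (Wyner, 1975; Cuff, 2013). Hiding a drift in white noise is an idea from insider trading (Kyle, 1985) and attacks on control systems (Bai et al., 2017).

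## 2 Setting

Positive parts of vectors are taken coordinatewise, and $c,C$ denote positive absolute constants. The domain $\mathcal K\subset\mathbb R^d$ is compact and convex, with diameter at most 1. The index set $I$ is finite or countable. Round $t$ has four steps.

1. The learner plays $x_t\in\mathcal K$.
2. Knowing $x_t$ and the history, the adversary picks convex 1-Lipschitz functions $\ell_t$ and $\gamma_{t,i}:\mathcal K\to[-1,1]$. Let $v_{t,i}=\gamma_{t,i}(x_t)$, and let $p_t,q_{t,i}$ be subgradients at $x_t$ of norm at most 1. The field $\mathcal F_t$ contains everything up to this point.
3. The learner receives a loss direction $\tilde p_t$ and readings $\tilde v_t=v_t+\varepsilon_t\in\mathbb R^I$.
4. It names one index $i_t\in I\cup\{0\}$ and receives a direction $\tilde q_t$. The extra index $0$ denotes the zero constraint.

We assume $\mathbb E[\tilde p_t\mid\mathcal F_t]=p_t$ and $\mathbb E[\tilde q_t\mid\mathcal F_t,i_t]=q_{t,i_t}$. Both directions have second moment at most 1 given $\mathcal F_t$.

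**Comparators and metrics.** Let $\mathcal U$ be the set of fixed actions that almost surely satisfy every constraint on every round. We assume $\mathcal U\ne\emptyset$. Regret is $\mathrm{Reg}_T(u)=\sum_t(\ell_t(x_t)-\ell_t(u))$. Budget and terminal violation are
$$\mathrm{WCV}_T=\sup_i\max_{1\le k\le n\le T}\Big[\sum_{t=k}^nv_{t,i}\Big]_+,\qquad \mathrm{CCV}_T=\sup_i\Big[\sum_{t=1}^Tv_{t,i}\Big]_+\le\mathrm{WCV}_T.$$
A learner *has regret $R$* if $\mathbb E\,\mathrm{Reg}_T(u)\le R$ on every instance and for every $u\in\mathcal U$. For a given noise model, $\mathfrak B_T$ is the infimum of the worst-case $\mathbb E\,\mathrm{WCV}_T$ over learners with regret $3\sqrt T$.

**Gaussian envelopes.** In the first noise model, the learner knows a centered Gaussian process $X=(X_i)_{i\in I}$. Put $\sigma^2=\sup_i\mathbb EX_i^2\in(0,\infty)$ and $w=\mathbb E[\sup_iX_i]_+$. We assume
$$\mathbb E[h(\varepsilon_t)\mid\mathcal F_t]\le\mathbb Eh(X)\tag{1}$$
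for every convex function $h$ of finitely many coordinates. Independent copies of $X$ satisfy (1). After $X$ is multiplied by an absolute constant, so does any centered noise that is conditionally sub-Gaussian with the covariance of $X$ as proxy (van Handel, 2025). The proofs use only (1).

Let $S$ be the supremum of a countable centered Gaussian family with variances at most $\sigma^2$ and $\mathbb ES<\infty$. Gaussian concentration (Ledoux, 2001) states that
$$\mathbb P\big(\pm(S-\mathbb ES)>y\big)\le e^{-y^2/(2\sigma^2)}\qquad(y\ge0).\tag{2}$$
Considering one coordinate, using symmetry, and integrating (2) give, respectively,
$$\sigma\le\sqrt{2\pi}\,w,\qquad\mathbb E\|X\|_\infty\le2w,\qquad(\mathbb E\|X\|_\infty^2)^{1/2}\le2w+\sqrt2\sigma\le6w.\tag{3}$$

**General noise classes.** In the second model, $I$ is finite. The learner knows a class $\mathcal N$ of centered laws on $\mathbb R^I$, each satisfying $\mathbb E\|\varepsilon\|_\infty^2\le\sigma^2$. The adversary chooses the conditional law of $\varepsilon_t$ from $\mathcal N$. Define
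$$\mathfrak W_T=\sup\ \mathbb E\max_{1\le k\le n\le T}\Big\|\sum_{t=k}^n\varepsilon_t\Big\|_\infty,\tag{4}$$
where the supremum is over adapted sequences with conditional laws in $\mathcal N$.

**The scalar learner.** We use LEDGER through the following guarantee.

**Lemma 2.1** (Anonymous, 2026, Theorem 4.1). *Let $\Gamma_t$ be $\mathcal F_t$-measurable convex 1-Lipschitz functions, and let $u$ be fixed with $\Gamma_t(u)\le0$ almost surely for all $t$. Give LEDGER conditionally unbiased estimates of $p_t$, of a subgradient of $\Gamma_t$ at $x_t$, and of $\Gamma_t(x_t)$. Suppose the first two have conditional second moments at most 1, and the third has conditional variance at most a known $s^2$. The errors may be dependent. Then, with one projection per round,*
$$\mathbb E\,\mathrm{Reg}_T(u)\le3\sqrt T,\qquad\mathbb E\max_{0\le n\le T}\sum_{t\le n}\Gamma_t(x_t)\le C(1+s)\sqrt{T\log(eT)}.$$

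## 3 Statistical limits with correlated noise

The online lower bounds use $\mathcal K=[0,1]$, the loss $-x$, affine constraints and exact gradients. In Theorems 3.2 and 3.3, the errors are independent copies of $X$. Appendix A contains the proofs.

### 3.1 Fixed constraints

**Theorem 3.1** (Testing feasibility costs the full width). *There is an absolute $c_0>0$ with the following property. For every centered Gaussian process with $0<w<\infty$, there are priors $\Pi_0,\Pi_1$ on $\{\vartheta\in\mathbb R^I:\|\vartheta\|_\infty\le w\}$ such that:*

1. *$\sup_i\vartheta_i\le0$ almost surely under $\Pi_0$;*
2. *$\sup_i\vartheta_i\ge c_0w$ almost surely under $\Pi_1$;*
3. *the two laws of $\vartheta+X$ are within total variation distance $1/2$.*

*Consequently,*
$$\frac{c_0w}8\le\inf_{\widehat M}\ \sup_{\vartheta\in\ell_\infty(I)}\mathbb E\big|\widehat M(\vartheta+X)-\sup\nolimits_i\vartheta_i\big|\le2w.\tag{5}$$

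The null prior cannot always be the point mass at zero. Let $X_a=\langle a,g\rangle$ over a dense set of unit vectors in $\mathbb R^r$. Then $w\asymp r^{1/2}$, while a chi-square test detects departures from zero of order $r^{1/4}$. For general processes, the construction must also collect width from many scales at once.

**Theorem 3.2** (Lower bound for every covariance). *Let $\sigma\le1$, allow $w=\infty$, and let $1\le R\le cT$. Every learner with regret $R$ has an instance with time-invariant constraints on which*
$$\mathbb E\,\mathrm{CCV}_T\ge c\min\{T,w\sqrt T\}+c\,\sigma\sqrt{T\log(T/R)}.$$

The second term is the scalar obstruction of Anonymous (2026). The first is new.

### 3.2 Changing constraints

**Theorem 3.3** (The constant two). *Consider processes, indexed by $T\to\infty$, with $\sigma=1$, rank $o(T)$, $w/\sqrt{\log T}\to\infty$ and $w/\sqrt T\to0$. For any learners with regret $o(T)$, there are adaptive instances on which*
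$$\mathbb E\,\mathrm{CCV}_T\ge(2-o(1))\,w\sqrt T.$$

The adversary feeds past errors back into the constraints. The readings stay white, while their sum is close to the negative of the accumulated error. The true overspend is therefore about twice that error.

**Proposition 3.4** (General noise). *Suppose $\mathcal N$ contains zero noise, is closed under $\varepsilon\mapsto-\varepsilon$, and consists of laws on $[-\frac12,\frac12]^I$. Every learner with regret $R$ has worst-case $\mathbb E\,\mathrm{WCV}_T\ge(\mathfrak W_T-R)/2$.*

## 4 Achievable guarantees with one reported constraint

### 4.1 A perturbed selection rule

The learner keeps a reflected balance for each constraint:
$$Q_0=0,\qquad Q_t=[Q_{t-1}+\tilde v_t]_+.$$
For a Gaussian envelope with $w\le\sqrt T$, set
$$\tau_t=T-t+w^2,\qquad\theta=\sqrt{\tau_0}\,\big(w+\sigma\sqrt{2\log T}\big),\qquad f(z)=\max\{\theta,\sup\nolimits_iz_i\}.$$
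The threshold $\theta$ is a balance that noise alone is unlikely to exceed.

> **Algorithm 1: AUDITOR**
>
> Start LEDGER with horizon $T$ and noise parameter $s=10+2\sigma$. For $t=1,\dots,T$:
>
> 1. Play LEDGER's action $x_t$ and observe $\tilde p_t,\tilde v_t$.
> 2. Draw a fresh copy $X'$ of $X$. Set $S_0=\theta$ and $S_i=Q_{t-1,i}+\tilde v_{t,i}+\sqrt{\tau_t}X'_i$.
> 3. Let $S^*=\sup_{i\in I\cup\{0\}}S_i$. Name an index $i_t$ with $S_{i_t}\ge S^*-1/T$ and receive $\tilde q_t$.
> 4. Set $\hat v_t=S^*-f(Q_{t-1}+\sqrt{\tau_{t-1}}X')-1/T$.
> 5. Give $(\tilde p_t,\tilde q_t,\hat v_t)$ to LEDGER and update $Q_t$.

### 4.2 Square-root regret and optimal budget control

**Theorem 4.1** (Gaussian envelopes). *Assume (1) and $w\le\sqrt T$. AUDITOR has regret $3\sqrt T$, and*
$$\mathbb E\,\mathrm{WCV}_T\le w\big(\sqrt T+\sqrt{T+w^2}\big)+C(1+\sigma)\sqrt{T\log(eT)}.$$

If $w>\sqrt T$, ignoring the constraints gives the same regret and violation at most $T$.

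**Theorem 4.2** (General noise). *For every class $\mathcal N$, some learner has regret $3\sqrt T$ and*
$$\mathbb E\,\mathrm{WCV}_T\le2\mathfrak W_T+C(1+\sigma)\sqrt{T\log(eT)}.$$

### 4.3 Proof design: reporting a potential increment

The report $\hat v_t$ need not estimate any constraint value. Its mean must be at most the mean value of the selected constraint, and it must cover the growth of the balances. Let
$$\mathcal E=\sup_i\max_{k\le n}\Big[-\sum_{t=k}^n\varepsilon_{t,i}\Big]_+$$
be the largest overspend that the noise conceals.

**Lemma 4.3** (Reduction to one constraint). *Let $U_0,\dots,U_T$ satisfy $U_t(z)\ge\sup_iz_i$, and let $\delta\ge0$. Suppose a rule produces $(i_t,\hat v_t)$ with*

- *(a) $\mathbb E[\hat v_t\mid\mathcal F_t]\le\mathbb E[v_{t,i_t}\mid\mathcal F_t]$;*
- *(b) $\operatorname{Var}(\hat v_t\mid\mathcal F_t)\le s^2$;*
- *(c) $U_t(Q_t)-U_{t-1}(Q_{t-1})\le\mathbb E[\hat v_t\mid\mathcal F_t,\varepsilon_t]+\delta$.*

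*Then LEDGER, run on $(\tilde p_t,\tilde q_t,\hat v_t)$, has regret $3\sqrt T$ and*
$$\mathbb E\,\mathrm{WCV}_T\le U_0(0)+T\delta+\mathbb E\mathcal E+C(1+s)\sqrt{T\log(eT)}.$$

*Proof.* Put $m_t=\mathbb E[\hat v_t\mid\mathcal F_t]$ and $\bar q_t=\mathbb E[q_{t,i_t}\mid\mathcal F_t]$. Define $\Gamma_t(x)=m_t+\langle\bar q_t,x-x_t\rangle$. For $u\in\mathcal U$, condition (a) and convexity give
$$\Gamma_t(u)\le\mathbb E[v_{t,i_t}+\langle q_{t,i_t},u-x_t\rangle\mid\mathcal F_t]\le\mathbb E[\gamma_{t,i_t}(u)\mid\mathcal F_t]\le0.$$
The pair $(\tilde q_t,\hat v_t)$ is unbiased for the gradient and value of $\Gamma_t$. Lemma 2.1 thus bounds the regret and $\mathbb E\max_n\sum_{t\le n}m_t$.

The variables $d_t=\mathbb E[\hat v_t\mid\mathcal F_t,\varepsilon_t]-m_t$ are martingale differences with variance at most $s^2$. Doob's inequality gives $\mathbb E\max_n|\sum_{t\le n}d_t|\le2s\sqrt T$. By (c),
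$$\sup_iQ_{n,i}\le U_n(Q_n)\le U_0(0)+T\delta+\sum_{t\le n}(m_t+d_t).$$
Finally, every window satisfies $\sum_{t=k}^n\tilde v_{t,i}\le Q_{n,i}$. Hence $\mathrm{WCV}_T\le\max_n\sup_iQ_{n,i}+\mathcal E$. ∎

Selection couples the value and direction errors, so LEDGER's tolerance of dependent errors is essential here. Appendix B verifies (a)–(c) for both theorems. The lemma also explains the constant two. The term $U_0(0)$ pays for noise that resembles overspend, and $\mathcal E$ pays for noise that conceals it.

### 4.4 Consequences for the minimax rate

Combining Sections 3 and 4.2 gives the main result.

**Corollary 4.4.** *For every Gaussian envelope with $\sigma=1$, and every $T$ above an absolute constant,*
$$\mathfrak B_T\asymp\min\big\{T,\ \sqrt T\,(w+\sqrt{\log T})\big\},$$
*with absolute implied constants. In the regime of Theorem 3.3, $\mathfrak B_T=(2+o(1))w\sqrt T$. For every class in Proposition 3.4,*
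$$\tfrac12\mathfrak W_T-\tfrac32\sqrt T\le\mathfrak B_T\le2\mathfrak W_T+C\sqrt{T\log(eT)}.$$

For a fixed Gaussian process, regret and violation can thus both be sublinear exactly when $w<\infty$. Four examples illustrate the rate.

- **Independent errors on $m$ constraints.** The rate is $\min\{T,\sqrt{T\log(mT)}\}$.
- **Errors driven by $r$ common factors.** Here $w\le\sqrt r$, whatever the number of constraints.
- **Brownian errors indexed by the rationals in $[0,1]$.** Here $w=\sqrt{2/\pi}$. Infinitely many unrelated constraints cost the same order as one.
- **An $n\times n$ matrix inequality with independent standard errors in its entries.** Index the quadratic forms by a dense set of unit vectors. Then $w\sim\sqrt{2n}$, and the optimal violation is $(2\sqrt2+o(1))\sqrt{nT}$ for $\log T\ll n\ll\sqrt T$. The instance of Theorem 3.3 is itself a matrix inequality in this case.

**Scope of the guarantee.** The envelope or noise class must be known. Unlike the scalar theorem, we assume bounded constraint values and a direction that stays unbiased after its index is selected. AUDITOR needs to sample $X$ and maximize over $I$. The learner of Theorem 4.2 solves a dynamic program and need not be efficient. We do not claim that the logarithmic term is optimal as $\sigma\to0$.

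## 5 Conclusion

A family of constraints read with Gaussian noise costs an additive term of order $w\sqrt T$ beyond the cost of one constraint. This holds for every covariance. The cost is already unavoidable for fixed affine constraints, and its order does not grow when the constraints are arbitrary and adaptive. The leading constant remains open for fixed constraints and for noise of rank $\Omega(T)$.

## A Constructions and proofs of the lower bounds

### A.1 Thinning a chaining tree

Let $\mathsf N$ be the standard Gaussian law on $\mathbb R^r$. For a finite $A\subset\mathbb R^r$, put $\omega(A)=\mathbb E_{g\sim\mathsf N}\max_{a\in A}\langle a,g\rangle$. Let $a^*(g)$ be the maximizer, which is almost surely unique. We use two classical theorems.

**Majorizing measures** (Talagrand, 2014, Theorem 2.4.1). Put $N_k=2^{2^k}$. A nested sequence of partitions $(\mathcal A_k)_{k\ge0}$ of $A$ is *admissible* if $|\mathcal A_0|=1$ and $|\mathcal A_k|\le N_k$. Its *cost* is
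$$\max_{a\in A}\sum_{k\ge0}2^{k/2}\operatorname{diam}A_k(a),$$
where $A_k(a)$ is the cell containing $a$. There is an absolute $L\ge1$ such that every admissible sequence costs at least $\omega(A)/L$, and some admissible sequence costs at most $L\omega(A)$.

**Hypercontractivity** (Nelson, 1973). For $0<\eta<1$, let $P_\eta h(y)=\mathbb E_{g\sim\mathsf N}h(\sqrt\eta\,y+\sqrt{1-\eta}\,g)$. Then $\|P_\eta h\|_2\le\|h\|_{1+\eta}$, with norms taken under $\mathsf N$.

**Lemma A.1** (Thinning). *Let $A$ be a finite set of vectors of norm at most $\sigma$. Let $\eta=2^{-j}$ for an integer $j\ge1$, and let $G\subset\mathbb R^r$ be Borel. There are a subset $A'\subseteq A$ and a probability law $\nu$ on $\mathbb R^r$ such that:*

1. *$\omega(A')\le15L\sigma+3L^2\sqrt\eta\,\omega(A)$;*
2. *$a^*(g)\in A'$ for $\nu$-almost every $g$, and $\nu(G^c)\le4\mathsf N(G^c)$;*
3. *for independent $g\sim\nu$ and $g'\sim\mathsf N$, the law of $Y=\sqrt\eta\,g+\sqrt{1-\eta}\,g'$ is within total variation $1/32$ of $\mathsf N$.*

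*Proof.* Fix an admissible sequence of cost at most $L\omega(A)$. Since $A$ and the cost are finite, $\mathcal A_{j+H}$ consists of singletons for some $H\ge1$.

*Densities of cells.* For a cell $B$, let $p(B)=\mathsf N(a^*\in B)$, and ignore cells with $p(B)=0$. Let $h_B$ be the density, relative to $\mathsf N$, of $Y$ when $g\sim\mathsf N$ is conditioned on $a^*(g)\in B$. Bayes' rule gives $h_B=P_\eta\mathbf 1_{\{a^*\in B\}}/p(B)$. By hypercontractivity,
$$\|h_B\|_2^2\le p(B)^{2/(1+\eta)-2}\le p(B)^{-2\eta}.$$
Concavity of $p\mapsto p^{1-2\eta}$ then gives, for $l\ge1$,
$$\sum_{B\in\mathcal A_{j+l}}p(B)\|h_B\|_2^2\le\sum_Bp(B)^{1-2\eta}\le N_{j+l}^{2\eta}=N_{l+1}.\tag{6}$$

*The random tree.* Take a tree of depth $H$ with $N_{l+3}$ nodes at each depth $l\ge1$, in which nodes of equal depth have equally many children. Label the root by $A$. Given the labels at depth $l-1$, label the nodes at depth $l$ independently. A child of a node labeled $B$ receives the cell $B'\subseteq B$ of $\mathcal A_{j+l}$ with probability $p(B')/p(B)$. Every label then has marginal law $p$ on its partition.

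Let $A'$ be the set of points labeling leaves. Let $\nu$ be the average, over leaves, of $\mathsf N$ conditioned on $a^*$ being the leaf's label. Then $a^*\in A'$ almost surely under $\nu$. The expectation of $\nu$ over the random tree is $\mathsf N$.

*Indistinguishability.* Let $F_l$ be the average of $h_B$ over the nodes at depth $l$. Thus $F_0=1$, and $F_H$ is the density of $Y$ under $\nu$. Given the previous depths, each child's density has mean equal to its parent's, and the children are independent. Hence $(F_l)$ is a martingale in $L^2(\mathsf N)$, and (6) yields
$$\mathbb E\|F_H-1\|_2^2=\sum_{l=1}^H\mathbb E\|F_l-F_{l-1}\|_2^2\le\sum_{l\ge1}\frac{N_{l+1}}{N_{l+3}}=\sum_{l\ge1}N_{l+1}^{-3}\le2^{-11}.$$
By Markov's inequality, some tree has both $\|F_H-1\|_2^2\le2^{-9}$ and $\nu(G^c)\le4\mathsf N(G^c)$. Fix this tree. Total variation is at most $\frac12\|F_H-1\|_2$, so claims 2 and 3 hold.

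*Width.* The set $A'$ meets at most $N_{l+3}$ cells of $\mathcal A_{j+l}$. Use the trivial partition of $A'$ at levels $0,\dots,3$, and the restriction of $\mathcal A_{j+l}$ at level $l+3$ for $l\ge1$. This sequence is admissible. Its cost is at most
$$2\sigma\sum_{k=0}^32^{k/2}+2^{(3-j)/2}L\omega(A)\le15\sigma+3L\sqrt\eta\,\omega(A).$$
The majorizing measure theorem gives claim 1. ∎

### A.2 Proof of Theorem 3.1

*Reduction to finite rank.* Enumerate $I$ and put $X^{(n)}=\mathbb E[X\mid X_1,\dots,X_n]$. Its width $w_n$ satisfies $\mathbb E[\max_{i\le n}X_i]_+\le w_n\le w$, so $w_n\to w$. The remainder $X-X^{(n)}$ is independent of $X^{(n)}$, and adding independent noise cannot increase total variation. At the cost of halving $c_0$, we may therefore assume $X_i=\langle a_i,g''\rangle$ with $g''\sim\mathsf N$ and $\sup_i\|a_i\|=\sigma$.

*Case $\sigma>w/(240L)$.* Choose $k$ with $\|a_k\|\ge\sigma/2$. Take point masses at $0$ and at the vector $\vartheta_i=\langle a_i,a_k\rangle/(3\|a_k\|)$. By (3), $\|\vartheta\|_\infty\le\sigma/3\le w$. Also $\vartheta_k\ge\sigma/6\ge w/(1440L)$. The alternative shifts $g''$ by a vector of length $1/3$, so Pinsker's inequality bounds the total variation by $1/6$.

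*Case $\sigma\le w/(240L)$.* Fix an absolute $\eta=2^{-j}$ with $3L^2\sqrt\eta\le1/16$. Choose a finite $A\subseteq\{0\}\cup\{a_i:i\in I\}$ with $\omega(A)\ge3w/4$. Apply Lemma A.1 with
$$G_1=\Big\{g:\ \sup_i|\langle a_i,g\rangle|\le2w,\ \ \max_{a\in A}\langle a,g\rangle\ge w/2\Big\}.$$
It gives $A'$ and $\nu$, with $\omega(A')\le w/8$. Put
$$G_0=\Big\{g:\ \sup_i|\langle a_i,g\rangle|\le2w,\ \ \max_{a\in A'}\langle a,g\rangle\le w/4\Big\}.$$
By (2), both $\mathsf N(G_0^c)$ and $\mathsf N(G_1^c)$ are at most $3e^{-w^2/(128\sigma^2)}\le1/20$. Define
$$\vartheta_i(g)=\sqrt\eta\,\big(\langle a_i,g\rangle-b_i\big),\qquad b_i=\begin{cases}w/4,&a_i\in A',\\2w,&a_i\notin A'.\end{cases}$$
Let $\Pi_0$ be the law of $\vartheta(g)$ for $g\sim\mathsf N(\cdot\mid G_0)$, and let $\Pi_1$ be its law for $g\sim\nu(\cdot\mid G_1)$.

Under both priors, $\|\vartheta\|_\infty\le4\sqrt\eta\,w\le w$. Under $\Pi_0$, every coordinate is nonpositive. Under $\Pi_1$, the maximizer over $A$ lies in $A'$ and has value at least $w/2$. It is therefore one of the $a_i$, and $\sup_i\vartheta_i\ge\sqrt\eta\,w/4$.

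The observation $\vartheta+X$ is a fixed function of $\sqrt\eta\,g+g''$. This vector has the law of $Y$ plus independent $N(0,\eta I_r)$ noise. Accounting for the two conditionings, the total variation is at most $1/32+1/20+4/20<1/2$.

*Estimation.* Thresholding an estimator at $c_0w/2$ gives a test, which errs with probability at least $1/4$ under one of the priors. This proves the lower bound in (5). The estimator $\sup_i(\vartheta_i+X_i)$ and (3) give the upper bound. ∎

### A.3 The online reduction

All remaining constructions use
$$\ell_t(x)=-x,\qquad\gamma_{t,i}(x)=\rho(x-1)+o_{t,i},\qquad D=\frac1T\sum_t(1-x_t)\in[0,1].$$
For a given $\rho$, the actions are a fixed function of the learner's seed and the vectors $o_t+\varepsilon_t$. If all offsets are nonpositive, then $1\in\mathcal U$, so $\mathbb ED\le R/T$. If all offsets are at most $\rho$, then $0\in\mathcal U$. Every window satisfies
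$$\sum_{t=k}^nv_{t,i}\ge\sum_{t=k}^no_{t,i}-\rho TD.\tag{7}$$

**Proof of Theorem 3.2.** It suffices to prove each term separately.

*Width.* First let $w<\infty$. Put $\kappa=\min\{T^{-1/2},1/(2w)\}$ and $\rho=\kappa w\le1/2$. Draw $\vartheta$ from $\Pi_0$ or $\Pi_1$, and set $o_t=\kappa\vartheta$ for all $t$. Every realization is a valid instance.

The average of the vectors $o_t+\varepsilon_t$ is sufficient for $\vartheta$. After division by $\kappa$, it has the law of $\vartheta+X/(\kappa\sqrt T)$. Since $\kappa\sqrt T\le1$, the two experiments are within total variation $1/2$.

If $R\le c_0T/8$, Markov's inequality gives $\mathbb P_0(D\le c_0/2)\ge3/4$. Hence $\mathbb P_1(D\le c_0/2)\ge1/4$, and (7) gives
$$\mathbb E_1\mathrm{CCV}_T\ge\frac{c_0\rho T}8=\frac{c_0}8\min\{w\sqrt T,T/2\}.$$
Some fixed $\vartheta$ attains this bound. If $w=\infty$, use the priors for a process $X^{(n)}$ with $\sqrt T\le w_n<\infty$. The remaining independent noise can only decrease total variation.

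*Logarithm.* We embed the two-point argument of Anonymous (2026, Proposition 3.2). Standardize a coordinate of standard deviation at least $\sigma/2$ to obtain $\xi\sim N(0,1)$. Write $X=\xi b+X^\perp$ with $X^\perp$ independent of $\xi$. Then $\|b\|_\infty\le\sigma$ and $\beta:=\sup_ib_i\ge\sigma/2$. For $1\le R\le T/16$, set
$$\rho=\frac\beta3\sqrt{\frac{\log(T/(4R))}T}\le\frac13.$$
Compare the offsets $0$ and $\rho b/\beta$, both of which give valid instances. The second shifts each $\xi_t$ by $\rho/\beta$. Its likelihood ratio $J$ satisfies $\mathbb E_0J^2=e^{T\rho^2/\beta^2}\le T/(4R)$. By Cauchy–Schwarz,
$$\mathbb E_1D\le(\mathbb E_0J^2\cdot\mathbb E_0D)^{1/2}\le\tfrac12.$$
In the second instance, $\mathrm{CCV}_T=\rho T(1-D)$. Its expectation is at least $\rho T/2\ge c\sigma\sqrt{T\log(T/R)}$. ∎

### A.4 Proof of Theorem 3.3

Write $\varepsilon_{t,i}=\langle a_i,g_t\rangle$, where the $a_i$ span $\mathbb R^r$ and the $g_t$ are independent standard Gaussian vectors. The adversary can recover $g_t$ after round $t$. Fix $k\ge36$. For $T\ge2k$, put $\phi=1-k/T$ and $\psi=\sqrt{1-\phi^2}\le\sqrt{2k/T}$.

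The adversary draws a hidden $z_0\sim\mathsf N$ and defines
$$z_t=\phi z_{t-1}+\psi g_t,\qquad y_t=\phi g_t-\psi z_{t-1},\qquad\mu_t=-\frac\psi\phi z_{t-1}.$$
It uses the offsets $o_{t,i}=\langle a_i,\mu_t\rangle$, which are known before the noise of round $t$.

*Validity.* Let $\rho=(\psi/\phi)(w+2\sqrt{\log T})$. Then $\rho\to0$ and $\rho T=O(\sqrt k\,w\sqrt T)$. Replace $o_t$ by zero whenever $\|o_t\|_\infty>\rho$, which makes the instance valid for large $T$. By (2), the probability of any replacement is at most $2/T$. For statements in probability, we may thus analyze the unmodified offsets.

*The readings are white.* The map $(z_{t-1},g_t)\mapsto(z_t,y_t)$ is a rotation. By induction, $y_1,\dots,y_t,z_t$ are independent standard Gaussian vectors. The learner sees $g_t+\mu_t=y_t/\phi$, whereas with zero offsets it sees $g_t$. The relative entropy between these experiments is at most
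$$\frac{rT}4(\phi^{-2}-1)^2\le\frac{16rk^2}T\to0.$$
With zero offsets, $\mathbb ED\to0$. Hence $D\to0$ in probability against the adaptive adversary too.

*The offsets accumulate.* Summing the recursion for $z_t$ gives
$$\sum_t\mu_t=-\frac{1+\phi}\phi\sum_tg_t-\frac{\psi}{\phi(1-\phi)}(z_0-z_T).$$
This is a centered isotropic Gaussian vector. By the triangle inequality in $L^2$, each coordinate has standard deviation at least $(2-6/\sqrt k)\sqrt T$. Since $w\to\infty$ and $\sigma=1$, inequality (2) gives
$$\Big[\sup_i\sum_to_{t,i}\Big]_+\ge\big(2-6/\sqrt k-o_{\mathbb P}(1)\big)\,w\sqrt T.$$
Also $\rho TD=o_{\mathbb P}(w\sqrt T)$. By (7) and $\mathrm{CCV}_T\ge0$, the lower limit of $\mathbb E\,\mathrm{CCV}_T/(w\sqrt T)$ is at least $2-6/\sqrt k$. Since $k$ is arbitrary, the theorem follows. ∎

### A.5 Proof of Proposition 3.4

Take any sequence $(e_t)$ allowed in (4), and set $\rho=1/2$. The first instance has offsets zero and noise $e_t$. The second has offsets $e_t$ and no noise. Both are valid, and their observations have the same law. Thus $\mathbb ED\le R/T$ in both.

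After replacing $(e_t)$ by $(-e_t)$ if necessary,
$$\mathbb E\max_{i,\,k\le n}\Big[\sum_{t=k}^ne_{t,i}\Big]_+\ge\frac12\,\mathbb E\max_{k\le n}\Big\|\sum_{t=k}^ne_t\Big\|_\infty.$$
Apply (7) to the second instance and take the supremum over sequences. ∎

## B Analysis of the selection rules

### B.1 Proof of Theorem 4.1

Define $U_t(z)=\mathbb Ef(z+\sqrt{\tau_t}X)$. Jensen's inequality gives $U_t(z)\ge\sup_iz_i$. To verify Lemma 4.3, fix $t$ and condition on $\mathcal F_t$. Write $Q=Q_{t-1}$ and $Z=\sqrt{\tau_t}X'$, and let $X$ be an independent copy. By monotone convergence, (1) extends to the countable suprema used below.

**Condition (a).** The choice of $i_t$ gives
$$S^*-1/T\le S_{i_t}\le f(Q+\varepsilon_t+Z)+v_{t,i_t}.$$
By (1) and $\tau_t+1=\tau_{t-1}$,
$$\mathbb Ef(Q+\varepsilon_t+Z)\le\mathbb Ef(Q+X+Z)=U_{t-1}(Q).$$
The term $f(Q+\sqrt{\tau_{t-1}}X')$ subtracted in $\hat v_t$ has exactly this last mean. Hence (a) holds.

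**Condition (b).** Put $\Delta=f(Q+Z+\varepsilon_t)-f(Q+Z)$. The function $f$ is 1-Lipschitz in the supremum norm, and $\sqrt{\tau_{t-1}}-\sqrt{\tau_t}\le1/(2w)$. Therefore
$$|\hat v_t+1/T-\Delta|\le1+\|X'\|_\infty/(2w).$$
By (3), the right side has $L^2$ norm at most 4.

It remains to show $\|\Delta\|_2\le6+2\sigma$. By Fatou's lemma, we may restrict the supremum in $f$ to a finite set. Give all noise vectors the value zero at index $0$.

For the negative part, let $i'$ attain $f(Q+Z)$. Then $\Delta\ge\varepsilon_{t,i'}$, and $i'$ is independent of $\varepsilon_t$. By (1), $\|[-\Delta]_+\|_2\le\sigma$.

For the positive part, $[\Delta]_+^2$ is convex in $\varepsilon_t$, so (1) lets us replace $\varepsilon_t$ by $X$. Put $W=Z+X$ and let $i''$ attain $f(Q+W)$. Then $\Delta\le X_{i''}$. Gaussian regression gives
$$X=\frac W{1+\tau_t}+X^\perp,$$
where $X^\perp$ is independent of $W$ and has coordinate variances at most $\sigma^2$. Since $i''$ is a function of $W$,
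$$\|X_{i''}\|_2\le\frac{6w}{\sqrt{1+\tau_t}}+\sigma\le6+\sigma.$$
Thus (b) holds with $s=10+2\sigma$.

**Condition (c).** Coordinatewise, $[z]_++Z=\max\{z+Z,Z\}$. Since $f\ge\theta$,
$$f([z]_++Z)\le f(z+Z)+[\sup\nolimits_iZ_i-\theta]_+.$$
For $0\le t\le T$, inequality (2) and $\tau_t\le\tau_0\le2T$ give
$$\mathbb E\big[\sqrt{\tau_t}\sup\nolimits_iX_i-\theta\big]_+\le\sqrt{2T}\int_{\sigma\sqrt{2\log T}}^\infty e^{-y^2/(2\sigma^2)}\,dy\le\frac{2\sigma}{\sqrt T}.\tag{8}$$
Hence $U_t(Q_t)\le U_t(Q+\tilde v_t)+2\sigma/\sqrt T$. Moreover,
$$\mathbb E[\hat v_t\mid\mathcal F_t,\varepsilon_t]=U_t(Q+\tilde v_t)-U_{t-1}(Q)-1/T.$$
So (c) holds with $\delta=2\sigma/\sqrt T+1/T$. Inequality (8) also gives $U_0(0)\le\theta+2\sigma/\sqrt T$.

**Concealed overspend.** The quantity $\mathcal E$ is convex in $(\varepsilon_1,\dots,\varepsilon_T)$. Apply (1) for $t=T,T-1,\dots,1$ to replace the errors by independent copies of $X$. This can only increase $\mathbb E\mathcal E$.

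Each of the at most $T^2$ windows then contributes a Gaussian supremum with mean at most $w\sqrt T$ and variance parameter at most $\sigma^2T$. A union bound in (2), followed by integration, yields
$$\mathbb E\mathcal E\le w\sqrt T+2\sigma\sqrt{T\log T}+2\sigma\sqrt T.$$
Substituting these bounds and the value of $\theta$ into Lemma 4.3 proves the theorem. ∎

### B.2 Proof of Theorem 4.2

Define, backward in time,
$$U_T(z)=\|[z]_+\|_\infty,\qquad U_{t-1}(z)=\sup_{P\in\mathcal N}\mathbb E_{\varepsilon\sim P}\,U_t([z]_++\varepsilon).$$
By induction, each $U_t$ is convex, coordinatewise nondecreasing and 1-Lipschitz in the supremum norm, and $U_t(z)=U_t([z]_+)$. Jensen's inequality gives $U_{t-1}\ge U_t$, so $U_t(z)\ge\max_iz_i$.

Choose a nearly optimal law at each state. The Lipschitz property allows this choice to be constant on small cubes, and hence measurable. It follows that $U_0(0)$ is approached by values $\mathbb E\|y_T\|_\infty$, where $y_0=0$, $y_t=[y_{t-1}+e_t]_+$, and $(e_t)$ is allowed in (4). Each coordinate of $y_T$ is zero or a window sum of $(e_t)$. Thus $U_0(0)\le\mathfrak W_T$. Also $\mathbb E\mathcal E\le\mathfrak W_T$ by definition.

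On round $t$, let $\pi_t$ be the subgradient of $U_t$ at $Q_{t-1}+\tilde v_t$ of least Euclidean norm. Monotonicity and the Lipschitz bound make its entries nonnegative with sum at most 1. Draw $i_t$ from $\pi_t$, assigning the remaining mass to index $0$. Report
$$\hat v_t=U_t(Q_{t-1}+\tilde v_t)-U_{t-1}(Q_{t-1}).$$
By convexity,
$$\hat v_t\le\langle\pi_t,v_t\rangle+U_t(Q_{t-1}+\varepsilon_t)-U_{t-1}(Q_{t-1}).$$
The last difference has nonpositive conditional mean, which proves (a). The report differs from the $\mathcal F_t$-measurable quantity $U_t(Q_{t-1}+v_t)-U_{t-1}(Q_{t-1})$ by at most $\|\varepsilon_t\|_\infty$, which proves (b) with $s=\sigma$. Condition (c) holds with $\delta=0$, because $U_t(Q_t)=U_t(Q_{t-1}+\tilde v_t)$. Lemma 4.3 completes the proof. ∎
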